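# Smooth, Strong and Tight: Round Complexity of $L_2$-Regularized MAP Inference on Bounded-Degree Pairwise Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Meshi, Mahdavi and Schwing regularize the LP relaxation of MAP inference with two quadratic terms. One, of weight $\gamma$, makes the dual smooth, and the other, of weight $\lambda$, makes it strongly convex. We determine how fast synchronous message passing can optimize the resulting objectives on pairwise models with bounded degree, bounded scores and at most $d$ labels. For all $\gamma,\lambda\in[0,1]$, with unrestricted local computation, the best worst-case error per factor after $k$ rounds is of order

$$\min\left\{1,\ \frac1k\log\left(1+\frac{\min\{d,\,1/(\lambda k)\}}{\max\{1,\,\gamma k\}}\right)\right\}\cdot e^{-\Theta(k\sqrt{\gamma\lambda})}.$$

The hidden constants depend only on the degree. The lower bound holds for randomized algorithms, separately for the primal and the dual, and one deterministic algorithm matches it.

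In this setting the known accelerated linear rate is therefore optimal. With $L_2$ smoothing alone, reaching a sufficiently small error $\epsilon$ takes $\Theta(\sqrt{d/(\gamma\epsilon)})$ rounds, while the soft-max dual takes $O(1/\sqrt{\gamma\epsilon})$.

## 1 Introduction

Solvers for the linear programming (LP) relaxation of maximum a-posteriori (MAP) inference often work on a regularized objective, accepting some bias in exchange for speed. Meshi, Mahdavi and Schwing [1] developed this idea for quadratic regularizers. They obtained iteration bounds of $O(1/\sqrt{\gamma\epsilon})$ for a smooth dual, $O(1/(\lambda\epsilon))$ for a strongly convex dual, and $O(\log(1/\epsilon)/\sqrt{\gamma\lambda})$ for a dual with both properties. Their smoothing has a particular attraction: unlike soft-max, its bias does not grow with the size of the factor tables.

These are upper bounds, and their constants hide the number of labels. Lower bounds from convex optimization do not tell us whether they can be improved. The hard functions used there are not MAP objectives, and a MAP solver can do much more with a factor than query a gradient.

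We settle the question for pairwise models of bounded degree with bounded scores. The only restriction on the solver is that information travels one edge per round. We find the optimal error as a joint function of the two regularization weights, the number of labels and the number of rounds, with no logarithmic slack.

The answer rests on how quadratic terms respond to splitting a label into $s$ identical copies. Splitting leaves the LP value unchanged, but it weakens the smoothing by a factor of $s$ and strengthens the dual regularizer by the same factor. A hard instance for $k$ rounds needs about $\gamma k$ copies of each label to neutralize the first term. It can afford only about $1/(\lambda k)$ labels in total before the second takes effect. The ratio of these numbers governs the error. We match it with an algorithm whose step sizes adapt to beliefs between the two corresponding scales.

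Three consequences follow in this setting. The linear rate of [1] cannot be improved beyond a constant in the exponent. Its $O(1/(\lambda\epsilon))$ rate can be improved to $O(1/\sqrt{\lambda\epsilon})$ and no further. Finally, at high accuracy the label-independent bias of $L_2$ smoothing costs at least order $\sqrt d$ times as many rounds as soft-max with the same $\gamma$.

## 2 Related Work

Accelerated methods for the soft-max dual appear in [2, 3], and Lee et al. [4] accelerate its coordinate updates. These papers give upper bounds, as does [1]. Průša and Werner [5] reduce general linear programming to the unregularized relaxation. Their result concerns exact solutions and gives no convergence rate.

Square-root dependence on a condition number is known to be necessary for first-order methods [6], bilinear saddle problems [7] and decentralized optimization [8]. These bounds use quadratics on a chain. One of our constructions uses the same idea, and realizes the quadratic exactly as the optimal value of a regularized model.

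Our model of computation comes from distributed algorithms. Kuhn et al. [9] bound the locality of packing and covering LPs, and Yoshida [10] solves the basic LP of a bounded-degree constraint problem locally. Lower bounds for integral solutions appear in [11, 12, 13]. We borrow three standard devices from this literature: indistinguishable neighborhoods, graphs of high girth, and edge subdivision (see [12] for their history). These works do not treat the regularized objectives.

Our algorithm combines the extrapolation of Chambolle and Pock [14] with the belief-weighted quadratic of Sherman's area convexity [15, 16]. Euclidean methods such as [14] already achieve the exponents of $\epsilon$ in Table 1. Area convexity gives $O(\log d/\epsilon)$ iterations for unregularized box-simplex games [17] and $\tilde O(1/\sqrt{\gamma\epsilon})$ for entropic optimal transport [18]. Neither approach gives our rate throughout the parameter range. For that we add restarts and a shifted entropy, a regularizer familiar from online algorithms [19].

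## 3 Problem Formulation

Fix $\Delta\ge3$ and $d\ge2$. A *model* consists of a graph $(V,E)$ with degrees between $1$ and $\Delta$, at most $d$ labels per vertex, and score tables $\theta_r$ with entries in $[-1,1]$. Here $r$ ranges over the *regions* $V\cup E$, and $q=|V|+|E|$.

Let $\mathcal P_r$ be the simplex of distributions over the configurations of $r$. For beliefs $\mu_r\in\mathcal P_r$, write $\mu_{e\to i}$ for the marginal of $\mu_e$ at its endpoint $i$. Messages $\delta_{ei}$ reparameterize the scores as

$$\hat\theta_i(l)=\theta_i(l)+\sum_{e\ni i}\delta_{ei}(l),\qquad \hat\theta_{e}(l,l')=\theta_e(l,l')-\delta_{ei}(l)-\delta_{ej}(l')\quad(e=ij).$$

For $\gamma,\lambda\in[0,1]$, the primal and dual objectives of [1] are

$$f_{\gamma,\lambda}(\mu)=\mu^\top\theta-\frac\gamma2\|\mu\|^2-\frac1{2\lambda}\sum_{e}\sum_{i\in e}\|\mu_{e\to i}-\mu_i\|^2,\tag{1}$$

$$g_{\gamma,\lambda}(\delta)=\sum_r\max_{u\in\mathcal P_r}\left(u^\top\hat\theta_r-\frac\gamma2\|u\|^2\right)+\frac\lambda2\|\delta\|^2.\tag{2}$$

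When $\lambda=0$, the penalty in Eq. (1) is replaced by the constraints $\mu_{e\to i}=\mu_i$. We write $\mathrm{OPT}=\max f=\min g$, dropping subscripts when they are clear.

Let $B(r,k)$ be the set of vertices within distance $k$ of region $r$. A *$k$-round algorithm* outputs feasible beliefs and messages subject to one condition: the outputs at $r$ depend on $\theta$ only through the regions contained in $B(r,k)$. The outputs at an edge $e$ include its two messages. The algorithm may know the graph, the label sets and $d,\gamma,\lambda,k$, and it may use shared randomness.

Up to a constant factor in $k$, this covers subgradient, gradient and accelerated methods with prescribed step sizes. It also covers coordinate methods that update a bounded number of color classes in turn. It does not cover global line searches, or sequential sweeps counted as single rounds.

The *dual error* of an algorithm is the supremum over models of $\mathbb E[g(\delta)-\mathrm{OPT}]/q$. Its *primal error* is the supremum of $\mathbb E[\mathrm{OPT}-f(\mu)]/q$. Throughout, logarithms are natural, $1/0=\infty$, and $c,C$ denote positive constants that depend at most on $\Delta$.

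## 4 The Optimal Rate

Define $\kappa=\sqrt{\gamma\lambda}$ and

$$\rho(k)=\frac{\min\{d,1/(\lambda k)\}}{\max\{1,\gamma k\}},\qquad \varphi(k)=\frac{\log(1+\rho(k))}{k},\qquad\Phi(k)=\min\{1,\varphi(k)\}.$$

**Theorem 1.** *Let $d\ge2$, $k\ge1$ and $\gamma,\lambda\in[0,1]$, and consider the models of Section 3.*

*(a) The primal error and the dual error of every $k$-round algorithm are each at least $c\,\Phi(k)e^{-48\kappa k}$. This holds already for maximum degree three.*

*(b) A deterministic $k$-round algorithm achieves $g(\delta)-f(\mu)\le Cq\,\Phi(k)e^{-c\kappa k}$ on every model.*

### 4.1 Lower Bounds

Call two models $\theta^+,\theta^-$ with the same graph and label sets *twins* if, on each ball $B(i,k+1)$, one is obtained from the other by permuting the labels at each vertex. The permutations may depend on the ball. The *separation* of the twins is $(\mathrm{OPT}(\theta^+)-\mathrm{OPT}(\theta^-))/q$.

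**Lemma 2.** *Both errors of a $k$-round algorithm are at least the separation of any pair of twins.*

*Proof.* Fix the random seed and permute the labels at each vertex independently and uniformly. Each term of $g(\delta)$ or $f(\mu)$ is determined by the scores inside some ball $B(i,k+1)$, so it has the same mean under both twins. The common mean of $g(\delta)$ is at least $\mathrm{OPT}(\theta^+)$, and that of $f(\mu)$ is at most $\mathrm{OPT}(\theta^-)$. This gives the dual bound on relabelings of $\theta^-$ and the primal bound on relabelings of $\theta^+$. Average over the seed and take the worst relabeling. ∎

We use two families of twins. The first is effective when splitting labels and scaling scores can make both regularizers negligible (see Appendix A). Put $c_0=1/80$.

**Lemma 3.** *For real $d_0\ge2$, integer $s\ge1$ and $\tau\in(0,1]$, there are twins of maximum degree at most three, with at most $sd_0$ labels, whose separation is at least*

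$$\tau c_0\min\left\{1,\frac{\log d_0}k\right\}-\frac\gamma{2s}-\lambda\tau^2sd_0 .$$

A perturbation bound of this kind cannot detect exponentially small errors. For the second family we solve the regularized problem exactly (see Appendix B).

**Lemma 4.** *Let $\gamma>0$, let $s\ge1$ be an integer, and put $w=\gamma/(2s)$. There are twins on a path, with $2s$ labels, whose separation is at least*

$$\frac1{18}\min\left\{w,\frac1{1024k^2w}\right\}e^{-48\kappa k}.$$

Appendix C chooses the parameters that give Theorem 1(a).

### 4.2 A Matching Algorithm

We eliminate the edge beliefs and work with a saddle function. Vectors are indexed by triples (edge, endpoint, label), and products of vectors are coordinatewise. Let $X$ be the set of vertex beliefs, with each $x_i$ copied once per incident edge. The entries of any $x\in X$ sum to $N=2|E|\le2q$. Let $Y$ be the box of messages with entries in $[-4,4]$. Put

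$$L(x,y)=F(x)+\langle x,y\rangle+G(y),\qquad F(x)=\sum_{i\in V}\left(\theta_i^\top x_i-\frac\gamma2\|x_i\|^2\right),$$

where $G(y)$ consists of the edge terms of Eq. (2) at $\delta=y$, plus $\frac\lambda2\|y\|^2$. Then $g(y)=\max_{x\in X}L(x,y)$. Restricting the messages to $Y$ loses nothing (see Appendix D).

**Lemma 5.** *For every $x\in X$, the value $P(x)=\min_{y\in Y}L(x,y)$ is the maximum of $f$ over edge beliefs, with the vertex beliefs fixed to $x$.*

This maximization separates over edges. It therefore suffices to reduce the gap $\Gamma(x,y)=g(y)-P(x)$.

**Optimization.** Given $\sigma\in[0,1]$ and $a>0$, define

$$D(u,x)=\begin{cases}\sigma^{-2}\,\mathrm{KL}(\sigma u+a,\ \sigma x+a)&\sigma>0,\\ \|u-x\|^2/(2a)&\sigma=0,\end{cases}$$

where $\mathrm{KL}(p,p')=\sum(p\log(p/p')-p+p')$. This is a Bregman divergence. Let $\alpha=2245$; we have not optimized constants.

---

**Algorithm 1** One phase, with parameters $(T,\sigma,a)$ and starting point $(x_0,y_0)$

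---

Write $\omega_t=\sigma x_t+a$ and $z_t=y_t-y_0$, and set $x_{-1}=x_0$. For $t=1,\dots,T$:

1. $y_t=\arg\min_{y\in Y}\ G(y)+\langle2x_{t-1}-x_{t-2}-2\omega_{t-2}z_{t-1},\,y\rangle+\langle\omega_{t-1},(y-y_0)^2\rangle$
2. $x_t=\arg\max_{x\in X}\ F(x)+\langle x,\ y_t-\sigma(z_t^2-z_{t-1}^2)\rangle-\alpha D(x,x_{t-1})$

Return the averages $\bar x,\bar y$ over $t=1,\dots,T$.

---

Step 1 is a separate convex problem for each edge, and step 2 for each vertex. One iteration is thus one round, in which only $O(d)$ numbers cross each edge. Appendix E proves the following guarantee.

**Lemma 6.** *For all $u\in X$ and $v\in Y$,*

$$T\,[L(u,\bar y)-L(\bar x,v)]\le\alpha D(u,x_0)+a\|v-y_0\|^2+160\sigma N.\tag{3}$$

We run phases of doubling length, each started at the previous output. Once the length reaches about $1/\kappa$, we repeat phases of length $\Theta(1/\kappa)$. Appendix F gives the parameters and proves Theorem 1(b).

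### 4.3 The Price of Linear Convergence

Table 1 inverts Theorem 1 for small $\epsilon$. The first row uses $\Phi(k)=\Theta(1/(\lambda k^2))$ for $k\ge1/\lambda$. The second uses $\Phi(k)=\Theta(d/(\gamma k^2))$ for $k\ge d/\gamma$. The third uses $c/k^3\le\Phi(k)\le1$.

| Dual objective | Bound in [1] | Optimal number of rounds |
|---|---|---|
| Strongly convex ($\gamma=0<\lambda$) | $O(1/(\lambda\epsilon))$ | $\Theta(1/\sqrt{\lambda\epsilon})$ |
| Smooth ($\lambda=0<\gamma$) | $O(1/\sqrt{\gamma\epsilon})$ | $\Theta(\sqrt{d/(\gamma\epsilon)})$ |
| Both ($\gamma,\lambda>0$) | $O(\log(1/\epsilon)/\sqrt{\gamma\lambda})$ | $\Theta(\log(1/\epsilon)/\sqrt{\gamma\lambda})$ |

Table 1: Rounds needed for error $\epsilon$ per region, when $\epsilon$ is small enough in terms of $d,\gamma,\lambda,\Delta$. The middle column hides model-dependent constants. The right column hides only dependence on $\Delta$.

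The last row does not involve $d$, but $d$ returns when we limit the bias. Define the *bias* of $(\gamma,\lambda)$ as the supremum over models of $|\mathrm{OPT}_{\gamma,\lambda}-\mathrm{OPT}_{0,0}|/q$.

**Corollary 7.** *Let $0<\beta<1/12$. Among weights $\gamma,\lambda\in(0,1]$ with bias at most $\beta$, the smallest achievable asymptotic number of rounds per halving of the error is $\Theta(\sqrt d/\beta)$.*

The proof is in Appendix G.

## 5 Comparison with Soft-Max

The soft-max dual is $g^{\rm soft}_\gamma(\delta)=\sum_r\gamma\log\sum\exp(\hat\theta_r/\gamma)$. Algorithm 1 applies to it as well, and gives a counterpart for MAP inference of the transport rate in [18] (see Appendix H).

**Proposition 8.** *For $\gamma\in(0,1]$ and $k\ge C\log d/\gamma$, a deterministic $k$-round algorithm achieves $g_\gamma^{\rm soft}(\delta)-\min g_\gamma^{\rm soft}\le Cq/(\gamma k^2)$ on every model of Section 3.*

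For $\lambda=0$ and $k\ge Cd/\gamma$, the optimal dual error under $L_2$ smoothing is therefore $\Omega(d)$ times that under soft-max. If we equalize the biases by giving soft-max the weight $\gamma/\log_2 d$, the ratio is still $\Omega(d/\log d)$.

Each error here is measured against the optimum of its own objective, at accuracies below the bias. The comparison is a worst-case statement about many labels, so it does not conflict with the favorable experiments for $L_2$ smoothing in [1].

## 6 Conclusion

For bounded-degree pairwise models with bounded scores, one formula describes the best message-passing error for the whole quadratic family of [1], up to constants in the prefactor and the exponent. It shows that the accelerated linear rate is optimal, and that $L_2$ smoothing moves the dependence on the number of labels from the bias into the number of rounds.

We have counted rounds, not arithmetic operations. We have also left open the sharp dependence on the degree and the case of higher-order factors.

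## References

[1] O. Meshi, M. Mahdavi, A. Schwing. Smooth and strong: MAP inference with linear convergence. NIPS, 2015.

[2] V. Jojic, S. Gould, D. Koller. Accelerated dual decomposition for MAP inference. ICML, 2010.

[3] B. Savchynskyy, S. Schmidt, J. Kappes, C. Schnörr. A study of Nesterov's scheme for Lagrangian decomposition and MAP labeling. CVPR, 2011.

[4] J. Lee, A. Pacchiano, P. Bartlett, M. Jordan. Accelerated message passing for entropy-regularized MAP inference. ICML, 2020.

[5] D. Průša, T. Werner. Universality of the local marginal polytope. IEEE TPAMI, 2015.

[6] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[7] J. Zhang, M. Hong, S. Zhang. On lower iteration complexity bounds for the convex concave saddle point problems. Mathematical Programming, 2022.

[8] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. ICML, 2017.

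[9] F. Kuhn, T. Moscibroda, R. Wattenhofer. Local computation: lower and upper bounds. JACM, 2016.

[10] Y. Yoshida. Optimal constant-time approximation algorithms and (unconditional) inapproximability results for every bounded-degree CSP. STOC, 2011.

[11] M. Göös, J. Suomela. No sublogarithmic-time approximation scheme for bipartite vertex cover. Distributed Computing, 2014.

[12] Y.-J. Chang, Z. Li. The complexity of distributed approximation of packing and covering integer linear programs. arXiv:2305.01324, 2023.

[13] N. Fleming, M. Hopkins, Y. Yoshida. Sensitivity and locality lower bounds via low-soundness label cover. arXiv:2604.02582, 2026.

[14] A. Chambolle, T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. JMIV, 2011.

[15] J. Sherman. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. STOC, 2017.

[16] A. Jambulapati, A. Sidford, K. Tian. A direct $\tilde O(1/\epsilon)$ iteration parallel algorithm for optimal transport. NeurIPS, 2019.

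[17] A. Jambulapati, K. Tian. Revisiting area convexity: faster box-simplex games and spectrahedral generalizations. arXiv:2303.15627, 2023.

[18] A. Jambulapati, Y. Jin, A. Sidford, K. Tian. Regularized box-simplex games and dynamic decremental bipartite matching. ICALP, 2022.

[19] N. Buchbinder, S. Chen, J. Naor. Competitive analysis via regularization. SODA, 2014.

[20] P. Erdős, H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. Wiss. Z. Univ. Halle, 1963.

# Supplementary Material

## A Twins with Split Labels

Let $\eta=c_0\min\{1,\log d_0/k\}$. We first construct twins with at most $d_0$ labels such that:

- $\theta^+$ has an assignment of total score $0$;
- $\theta^-$ has messages with $\|\delta\|_\infty\le1$ and $g_{0,0}(\delta)\le-\eta q$.

**Few labels ($d_0<768$).** Take a path of $2k+4$ vertices with labels $\pm$. An edge scores $0$ if its labels agree and $-1$ otherwise. The first vertex scores $-1$ on label $-$. The last vertex scores $-1$ on label $-$ in $\theta^+$, and on label $+$ in $\theta^-$. All other scores are zero.

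No ball of radius $k+1$ contains both ends. On each ball, either the identity or a global sign flip carries one model to the other, so they are twins. The all-$+$ assignment scores $0$ in $\theta^+$.

For $e=(i,i+1)$ put $\delta_{ei}(+)=-1$ and $\delta_{e,i+1}(+)=1$, with the other entries zero. In $\theta^-$ the first vertex contributes $-1$ to $g_{0,0}$ and every other region contributes $0$. Since $q\le11k$ and $\log d_0<7$, we have $\eta q\le1$.

**Many labels ($d_0\ge768$).** Let $R=\lfloor\log_2(d_0/3)\rfloor$, so that $R\ge\max\{8,\log d_0\}$, and let $\ell=\lceil4k/R\rceil$. Cubic graphs of arbitrarily large girth exist [20]. Take one, $H$, with $n$ vertices and girth above $2R+2$.

Orient $H$ arbitrarily and replace each edge $v\to v'$ by a path of $\ell$ edges. A vertex $v$ of $H$ *owns* itself and the interior vertices of its outgoing paths. The labels of a vertex with owner $v$ are the elements of the ball $B_H(v,R)$. There are $3\cdot2^R-2\le d_0$ of them.

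Unary scores are zero. In $\theta^-$, an edge scores $0$ if its two labels are the same vertex of $H$, and $-1$ otherwise. The model $\theta^+$ differs only on the last edge of each path $v\to v'$. That edge scores $0$ if the transposition $(v\ v')$ maps its first label to its second, and $-1$ otherwise. Labeling every vertex by its owner scores $0$ in $\theta^+$.

For a vertex $z$ of $H$, the vertices that have $z$ as a label induce a tree $T_z$, by the girth assumption. Root it at $z$. Put $\delta_{ei}(z)=1$ if $e$ joins $i$ to its parent in $T_z$, and $0$ otherwise. In $\theta^-$ each vertex then contributes at most $1$ to $g_{0,0}$. Each edge contributes at most $-1$, because a pair $(z,z)$ is charged at one endpoint and all other pairs already score $-1$. As $q\le3n\ell$,

$$g_{0,0}(\delta)\le|V|-|E|=-\frac n2\le-\frac q{6\ell}\le-\frac q{30}\min\left\{1,\frac Rk\right\}\le-\eta q.$$

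To see that the models are twins, fix a vertex $i$ with owner $v$. The owner of any vertex in $B(i,k+1)$ has $H$-distance at most $(k+2\ell-1)/\ell\le R/4+2\le R/2$ from $v$. Hence the ball induces a subtree of $T_v$, and $U=B_H(v,R/2)$ is contained in every label set of the ball.

Every transposition occurring in the ball exchanges two elements of $U$. Compose these transpositions along the tree from $i$ to each vertex. The resulting permutations are supported on $U$, so they preserve the label sets. Relabeling by their inverses turns every edge table of $\theta^+$ in the ball into that of $\theta^-$.

**Splitting.** Replace each label by $s$ copies and multiply all scores by $\tau$. The models remain twins. In $\theta^+$, spread the zero-score assignment uniformly and independently over the copies. These beliefs are consistent and satisfy $\|\mu_r\|^2\le1/s$, so

$$\mathrm{OPT}(\theta^+)\ge-\gamma q/(2s).$$

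In $\theta^-$, use the messages $\tau\delta$ on every copy. They have at most $2qsd_0$ entries, so

$$\mathrm{OPT}(\theta^-)\le-\tau\eta q+\lambda\tau^2sd_0q.$$

Subtracting proves Lemma 3. ∎

## B An Exactly Solvable Chain

Let $\ell=4k$. Take a path of $3\ell$ vertices, and let $A$ and $A'$ be its first and last $\ell$ vertices. A label is a sign $\chi$ together with one of $s$ copy indices. Set

$$\theta_e=\chi\chi',\qquad\theta_i^\pm=h_i^\pm\chi,\qquad h^\pm=t(\mathbf 1_A\pm\mathbf 1_{A'}),\qquad t=\min\{w,1/(8\ell)\}.$$

No ball of radius $k+1$ meets both $A$ and $A'$. On each ball the identity or a global sign flip carries one model to the other, so they are twins.

The models do not depend on $\lambda$, and $\mathrm{OPT}_{\gamma,\lambda}\to\mathrm{OPT}_{\gamma,0}$ as $\lambda\downarrow0$ by Eq. (2). We may therefore assume $\lambda>0$.

**The optimum.** The $q=6\ell-1$ regions form a path in which vertices and edges alternate. Let $\Lambda$ be its Laplacian. Put $w_r=w$ at vertices and $w_r=w/s$ at edges, extend $h=h^\pm$ by zero to the edges, and define

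$$Q=\mathrm{diag}(w_r)+\frac{\Lambda}{2\lambda s},\qquad m=Q^{-1}h.$$

The matrix $Q$ is strictly diagonally dominant with nonpositive off-diagonal entries, so $Q^{-1}\ge0$ entrywise. Moreover $Q\mathbf 1=(w_r)_r$ and $|h_r|\le w_r$. It follows that

$$|m_r|\le1,\qquad\sum_rw_r|m_r|\le\|h\|_1\le\tfrac14.$$

Define beliefs and messages by

$$\mu_i=\frac{1+\chi m_i}{2s},\qquad\mu_e=\mathbf 1[\chi=\chi']\frac{1+\chi m_e}{2s^2},\qquad\delta_{ei}=\chi y_{ei},\quad y_{ei}=\frac{m_e-m_i}{2\lambda s}.$$

Then $\lambda\delta_{ei}=\mu_{e\to i}-\mu_i$, and $Qm=h$ reads

$$h_i+\sum_{e\ni i}y_{ei}=wm_i,\qquad y_{ei}+y_{ej}=-\frac wsm_e .$$

Summing the rows of $Qm=h$ on one side of a link gives $|y_{ei}|\le\|h\|_1+\sum_r w_r|m_r|\le1/2$.

At a vertex, $\hat\theta_i-\gamma\mu_i$ is the constant $-w$. At an edge, $\hat\theta_e-\gamma\mu_e$ equals $1-w/s\ge1/2$ on pairs of equal sign. On the other pairs, where $\mu_e=0$, it is at most $-1+|y_{ei}|+|y_{ej}|\le0$. Each $\mu_r$ therefore attains the maximum in Eq. (2). Together with $\lambda\delta_{ei}=\mu_{e\to i}-\mu_i$, this gives $f(\mu)=g(\delta)$, so both are optimal.

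Substituting into Eq. (1) yields

$$\mathrm{OPT}=\text{const}+h^\top m-\tfrac12m^\top Qm=\text{const}+\tfrac12h^\top Q^{-1}h,$$

with a constant independent of $h$. The separation is thus $2t^2\,\mathbf 1_A^\top Q^{-1}\mathbf 1_{A'}/q$.

**Entries of $Q^{-1}$.** Let $u$ be column $p$ of $Q^{-1}$, so that $\sum_rw_ru_r=1$. Number the regions from either end toward $p$, and put $u_0=u_1$. Before $p$ is reached,

$$u_{j+1}-u_j=u_j-u_{j-1}+2\lambda sw_ju_j,\qquad 2\lambda sw_j\le\kappa^2.$$

For $\kappa\le1$ we have $2\kappa/(1+2\kappa)+\kappa^2\le2\kappa$. Induction then gives $u_j\le u_{j+1}\le(1+2\kappa)u_j$.

Hence $u_p$ is the largest entry, so $u_p\ge1/(wq)$, and every entry is at least $e^{-2\kappa q}/(wq)$. Since $q\le6\ell=24k$, the separation is at least $t^2e^{-48\kappa k}/(18w)$. This proves Lemma 4. ∎

## C Proof of Theorem 1(a)

By Lemma 2 it suffices to find twins with at most $d$ labels and the stated separation. Write $\rho=\rho(k)=d_k/s_k$, where $d_k=\min\{d,1/(\lambda k)\}$ and $s_k=\max\{1,\gamma k\}$. Let $\rho_0=144/c_0^4$.

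**Case 1: $\rho\ge\rho_0$.** Apply Lemma 3 with $d_0=\sqrt\rho$, $s=\lceil2s_k/c_0\rceil$ and $\tau=1$. Then

$$sd_0\le\frac{3d_k}{c_0\sqrt\rho}\le\frac{c_0d_k}4\le d.$$

Both $\gamma/(2s)$ and $\lambda sd_0$ are at most $c_0/(4k)$. The leading term $\eta=c_0\min\{1,\log d_0/k\}$ is at least $c_0/k$. The separation is therefore at least $\eta/2\ge c_0\Phi(k)/8$.

In the remaining cases $\Phi(k)\le\rho_0\min\{1,\rho\}/k$. It is enough to obtain separation $c\min\{1,\rho\}e^{-48\kappa k}/k$.

**Case 2: $\rho<\rho_0$ and $\gamma k\ge1$.** Apply Lemma 4 with $s=\lfloor\min\{d/2,\gamma k\}\rfloor\ge\min\{d,\gamma k\}/4$. Then $w\ge1/(2k)$, and the minimum in that lemma equals

$$\frac s{512\gamma k^2}\ge\frac ck\min\left\{1,\frac d{\gamma k}\right\}\ge\frac ck\min\{1,\rho\}.$$

**Case 3: $\rho<\rho_0$ and $\gamma k<1$.** Let $\nu=\min\{1,1/(\lambda k)\}\ge\min\{1,\rho\}$ and $c_1=c_0\log2$. Lemma 3 with $d_0=2$, $s=1$ and $\tau=c_1\nu/4$ gives separation at least $c_1^2\nu/(8k)-\gamma/2$. This suffices if $\gamma\le c_1^2\nu/(8k)$.

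Otherwise apply Lemma 4 with $s=1$. Now $w=\gamma/2<1/(2k)$, so its minimum is at least $w/256\ge c\nu/k$. ∎

## D Bounded Messages Suffice

Both optimizations in Lemma 5 separate over edges. Fix $e=ij$ and let $\psi(z)=\max_{|y|\le4}(yz-\lambda y^2/2)$. By the minimax theorem, the contribution of $e$ to $P(x)$ is

$$\max_{u\in\mathcal P_e}\ u^\top\theta_e-\frac\gamma2\|u\|^2-\sum_{v\in e}\sum_l\psi\big(u_{\to v}(l)-x_v(l)\big).$$

The even convex function $\psi$ never exceeds the penalty $z^2/(2\lambda)$, and equals it for $|z|\le4\lambda$. Outside that interval its slope has absolute value $4$. For $\lambda=0$, read the penalty as $0$ at $z=0$ and $\infty$ elsewhere. It suffices to show that all residuals at a maximizer $u$ lie in $[-4\lambda,4\lambda]$.

Suppose a residual at $i$ does not. The residuals at $i$ sum to zero, so there are labels $l,l'$ with positive and negative residuals respectively, one of which is the offending label. Choose $l''$ with $u(l,l'')>0$, and move a small mass $\epsilon$ from $(l,l'')$ to $(l',l'')$.

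The marginal at $j$ is unchanged. The first two terms lose at most $3\epsilon+\epsilon^2$, while the sum of the $\psi$ terms falls by at least $4\epsilon$. This contradicts maximality and proves Lemma 5. ∎

By compactness $L$ has a saddle point $(x^*,y^*)$ on $X\times Y$. Lemma 5 and weak duality show that its value is $\mathrm{OPT}$ and that $y^*$ minimizes $g$ globally.

## E Analysis of One Phase

Put $\xi_t=x_t-x_{t-1}$, $\zeta_t=z_t-z_{t-1}$ and $\hat v=v-y_0$. All entries of $z_t$, $\zeta_t$, $\hat v$ and $z_t-\hat v$ have absolute value at most $8$.

The optimality conditions of the two steps, with the three-point identity for $D$, give

$$G(y_t)-G(v)+\langle2x_{t-1}-x_{t-2},z_t-\hat v\rangle\le2\langle\omega_{t-1}z_t-\omega_{t-2}z_{t-1},\hat v-z_t\rangle,$$

$$\begin{aligned}F(u)-F(x_t)+\langle u-x_t,y_t\rangle\le{}&\sigma\langle u-x_t,z_t^2-z_{t-1}^2\rangle\\&+\alpha[D(u,x_{t-1})-D(u,x_t)-D(x_t,x_{t-1})].\end{aligned}\tag{4}$$

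The two left sides, plus $\langle\xi_t-\xi_{t-1},z_t-\hat v\rangle$, sum to $L(u,y_t)-L(x_t,v)$. Using $2z_{t-1}\zeta_t=z_t^2-z_{t-1}^2-\zeta_t^2$, we obtain

$$L(u,y_t)-L(x_t,v)\le\Psi_t-\Psi_{t-1}+R_t,\tag{5}$$

where

$$\Psi_t=\langle\xi_t,z_t-\hat v\rangle+2\langle\omega_{t-1}z_t,\hat v-z_t\rangle+\langle\sigma u+a,z_t^2\rangle-\alpha D(u,x_t),$$

$$R_t=-\langle\xi_{t-1},\zeta_t\rangle-\sigma\langle\xi_t+\xi_{t-1},(z_t+z_{t-1})\zeta_t\rangle-\langle\omega_{t-2},\zeta_t^2\rangle-\alpha D(x_t,x_{t-1}).$$

**The remainders.** Define $p_t=|\xi_t|/(\sqrt{\omega_t}+\sqrt{\omega_{t-1}})$ coordinatewise. Then $p_0=0$ and $|\sqrt{\omega_t}-\sqrt{\omega_{t-1}}|=\sigma p_t$. Also

$$D(x_t,x_{t-1})\ge\|p_t\|^2.$$

For $\sigma>0$ this is the inequality $\mathrm{KL}(\omega,\omega')\ge\|\sqrt\omega-\sqrt{\omega'}\|^2$, and for $\sigma=0$ it is immediate.

Fix a coordinate and write $p=p_t+p_{t-1}$. Both $\sqrt{\omega_t}$ and $\sqrt{\omega_{t-1}}$ are at most $\sqrt{\omega_{t-2}}+p$. The first two terms of $R_t$ therefore contribute at most

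$$17(|\xi_t|+|\xi_{t-1}|)|\zeta_t|\le34p(\sqrt{\omega_{t-2}}+p)|\zeta_t|\le\omega_{t-2}\zeta_t^2+(289+272)p^2.$$

Since $p^2\le2p_t^2+2p_{t-1}^2$, summation gives

$$\sum_{t=1}^TR_t\le(2244-\alpha)\sum_{t=1}^T\|p_t\|^2\le-\|p_T\|^2.$$

**The boundary terms.** We have $\Psi_0=-\alpha D(u,x_0)$ and, by Young's inequality,

$$\Psi_T\le\|p_T\|^2+\tfrac12\langle\omega_T+\omega_{T-1},(z_T-\hat v)^2\rangle+2\langle\omega_{T-1}z_T,\hat v-z_T\rangle+\langle\sigma u+a,z_T^2\rangle.$$

Substitute $\omega_t=\sigma x_t+a$ in the three inner products. The terms with $a$ sum to exactly $a\|\hat v\|^2$, and those with $\sigma$ sum to at most $(64+32+64)\sigma N$.

Summing Eq. (5), and using that $L$ is concave in $x$ and convex in $y$, proves Lemma 6. ∎

## F Proof of Theorem 1(b)

Consider a phase with initial gap $\Gamma_0$ and final gap $\Gamma$, and put $S=\Gamma_0+\Gamma$. Let $u$ and $v$ be best responses to $\bar y$ and $\bar x$. The left side of Eq. (3) is then $T\Gamma$.

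**Distances.** In the norm that counts copies, $L$ is $(\gamma/\Delta)$-strongly concave in $x$. Hence

$$\frac\gamma{2\Delta}\|u-x^*\|^2\le L(u,\bar y)-L(x^*,\bar y)\le\Gamma,\qquad\frac\gamma{2\Delta}\|x_0-x^*\|^2\le\mathrm{OPT}-L(x_0,y^*)\le\Gamma_0.$$

The same argument applies to $y$, with modulus $\lambda$. Together with the diameters of $X$ and $Y$, this gives

$$\|u-x_0\|^2\le2N,\quad\gamma\|u-x_0\|^2\le4\Delta S,\quad\|v-y_0\|^2\le64Nd,\quad\lambda\|v-y_0\|^2\le4S.\tag{6}$$

Let $K=17(16\alpha\Delta+4)$.

**Short phases.** We claim that if $\kappa T\le1$, suitable parameters give

$$\Gamma\le Cq\,\varphi(T)+\Gamma_0/16.\tag{7}$$

It suffices to show $T\Gamma\le CN\log(1+\rho)+TS/17$, where $\rho=\rho(T)$.

Suppose first that $\rho\ge1$. Take

$$\sigma=1,\qquad a=\max\{1/d,\lambda T/K\},\qquad b=\min\{1,K/(\gamma T)\},$$

so that $\rho\le b/a\le K^2\rho$. For scalars $u,x\ge0$,

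$$(u+a)\log\frac{u+a}{x+a}-u+x\ \le\ x+u\log\frac{u+a}{x+a}\ \le\ x+u\log\left(1+\frac ba\right)+\frac{4(u-x)^2}b.$$

The first inequality uses $a\log(1+u/a)\le u$. For the second, if $u\le2x$ the logarithm is at most $\log2\le\log(1+b/a)$. Otherwise it is at most $\log(1+u/a)\le\log(1+b/a)+u/b$, and $u^2\le4(u-x)^2$.

Sum over coordinates, and apply Eq. (6) with $1/b\le1+\gamma T/K$ and $a\le1/d+\lambda T/K$:

$$D(u,x_0)\le9N+N\log(1+K^2\rho)+16\Delta TS/K,\qquad a\|v-y_0\|^2\le64N+4TS/K.$$

Eq. (3) now gives the claim.

Suppose next that $\rho<1$. Since $\rho=\min\{d,\ d/(\gamma T),\ 1/(\lambda T),\ (\kappa T)^{-2}\}$, it equals one of the two middle terms. Take $\sigma=0$ and use Eqs. (3) and (6).

- If $\rho=d/(\gamma T)$, then $a=K/(\gamma T)$ gives $T\Gamma\le2\alpha\Delta TS/K+64KN\rho$.
- If $\rho=1/(\lambda T)$, then $a=\lambda T/K$ gives $T\Gamma\le\alpha KN\rho+4TS/K$.

As $\rho\le2\log(1+\rho)$, Eq. (7) follows.

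**Long phases.** If $\kappa>0$, take $\sigma=0$, $a=\sqrt{\lambda/\gamma}$ and $T=\lceil K/\kappa\rceil$. Eqs. (3) and (6) give $T\Gamma\le(2\alpha\Delta+4)S/\kappa$, and hence $\Gamma\le\Gamma_0/16$.

**The schedule.** Start from uniform beliefs and zero messages, whose gap is at most $3q$. If $\varphi(k)>1$, then $\rho(k)>1$ and so $\kappa k<1$. The starting point then already satisfies the theorem.

Otherwise, run short phases of lengths $1,2,4,\dots,T_*$, where $T_*$ is the largest power of two not exceeding $\min\{(k+1)/2,1/\kappa\}$. They use at most $\min\{k,2/\kappa\}$ rounds.

For $T\le T'$ we have $\rho(T)\le(T'/T)^2\rho(T')$, and therefore

$$\varphi(T)\le(T'/T)^3\varphi(T').$$

In particular $\varphi(T/2)\le8\varphi(T)$. Since $\varphi(1)\ge\log2$, induction on Eq. (7) bounds the gap after the short phases by

$$Cq\,\varphi(T_*)\le C'q\,(1+\kappa k)^3\varphi(k).$$

If $\kappa=0$ we are done. Otherwise the remaining rounds allow at least $\kappa k/(K+1)-2$ long phases. Each divides the gap by $16$, and this decay absorbs the factor $(1+\kappa k)^3$.

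Finally, each edge computes its best belief given those of its endpoints. This stays within $B(e,k)$, and by Lemma 5 the resulting duality gap equals $\Gamma$. ∎

## G Proof of Corollary 7

By Theorem 1, a halving asymptotically costs $\Theta(1/\kappa)$ rounds. It remains to find the largest $\kappa$ compatible with bias $\beta$.

By Appendix D, $g_{0,0}$ has a minimizer in $Y$. Evaluating Eq. (2) there, and Eq. (1) at an LP optimum, gives

$$-\gamma q/2\le\mathrm{OPT}_{\gamma,\lambda}-\mathrm{OPT}_{0,0}\le16\lambda dq.$$

Thus $\gamma=\beta$ and $\lambda=\beta/(32d)$ have bias at most $\beta$, with $\kappa=\beta/\sqrt{32d}$.

Conversely, suppose the bias is at most $\beta$. A model with one label per vertex shows that $\gamma\le2\beta$. Now take a single edge with $s=\lfloor d/2\rfloor$ copies of each sign, and scores $\theta_1=\chi$, $\theta_2=0$ and $\theta_e(\chi,\chi')=-\chi$. Its LP value is $0$.

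Let $\mu_e$ and $\mu_2$ be uniform, and let $\mu_1=(1+\chi m)/(2s)$ with $m=\min\{1,2\lambda s\}$. Then

$$3\beta\ge f(\mu)\ge m-\frac{m^2}{4\lambda s}-\frac{3\gamma}2\ge\frac m2-3\beta.$$

So $m\le12\beta<1$, which forces $\lambda\le6\beta/s\le18\beta/d$. Hence $\kappa\le6\beta/\sqrt d$. ∎

## H The Soft-Max Rate

Define $L$ as before with $\lambda=0$, replacing each term $-\frac\gamma2\|\cdot\|^2$ by $\gamma$ times the entropy. Then $\max_{x\in X}L(x,y)=g^{\rm soft}_\gamma(y)$.

**A minimizer lies in $Y$.** A minimizer $\delta^*$ exists because the uniform beliefs are feasible and positive. Let $x_i$ be the corresponding vertex beliefs. Up to additive constants, stationarity gives

$$\gamma\log x_i=\theta_i+\sum_{e\ni i}\delta^*_{ei},\qquad\gamma\log x_i=\psi_{ei}-\delta^*_{ei},$$

where $\psi_{ei}(l)=\gamma\log\sum_{l'}\exp\big((\theta_e(l,l')-\delta^*_{ej}(l'))/\gamma\big)$.

Both $\theta_i$ and $\psi_{ei}$ have oscillation (maximum minus minimum) at most $2$. Adding the $1+\deg(i)$ equations cancels the messages and shows that $\gamma\log x_i$ also has oscillation at most $2$. So $\delta^*_{ei}$ has oscillation at most $4$. Adding a constant to a message leaves the objective unchanged, and we may take $\delta^*\in Y$.

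**One phase.** Run Algorithm 1 with $a=0<\sigma$ from positive beliefs. The iterates stay positive, so Appendix E applies with $D=\mathrm{KL}/\sigma$.

Put $\gamma'=\gamma/\Delta$. The entropy in $F$ lets us add $\gamma'\mathrm{KL}(u,x_t)$ to the left side of Eq. (4). By convexity of $\mathrm{KL}(u,\cdot)$,

$$L(u,\bar y)-L(\bar x,v)+\gamma'\mathrm{KL}(u,\bar x)\le\frac\alpha{\sigma T}\mathrm{KL}(u,x_0)+\frac{160\sigma N}T.\tag{8}$$

**The schedule.** Let $T_0=\lceil8\alpha/\gamma'\rceil$. Start from uniform beliefs and zero messages, so that $\mathrm{KL}(u,x_0)\le N\log d$. Run phases $j=1,\dots,J$ with $T=2^jT_0$ and $\sigma=2^{-j}$, each started at the previous output. Take $J$ as large as $k$ rounds allow. The assumption on $k$ ensures $J\ge1$, and $2^J\ge c\gamma k$.

In each phase $\alpha/(\sigma T)\le\gamma'/8$. Multiply Eq. (8) for phase $j$ by $8^j$ and sum, so that the KL terms telescope. If $(\hat x,\hat y)$ is the average of the phase outputs with weights proportional to $8^j$, then for all $u\in X$ and $v\in Y$,

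$$L(u,\hat y)-L(\hat x,v)\le C\gamma N\left(8^{-J}\log d+4^{-J}\right)\le\frac{C'q}{\gamma k^2}.$$

The last step uses $k\ge C\log d/\gamma$. Take $u$ to be a best response to $\hat y$, and take $v=\delta^*$. Since $L(\hat x,\delta^*)\le\min g_\gamma^{\rm soft}$, this proves Proposition 8. ∎
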